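# Worst-Case Size of k,l-Greibach Normal Form for Context-Free and Substitutable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka (2008) bounded the data needed to learn $k,l$-substitutable context-free languages by converting the target grammar to $k,l$-GNF. In this normal form, every rule that introduces nonterminals begins with $k$ terminals and ends with $l$ terminals. This paper determines the worst-case cost of the conversion up to an absolute constant in the exponent. For fixed $k,l$ with $p=k+l\ge1$ and alphabets of unrestricted size, the cost for grammars of size $n$ is $n^{p+2\sqrt p\pm O(1)}$. An analogous formula holds over two letters when $p$ is proportional to $\log n$. For the substitutable languages of Clark and Eyraud, again with fixed $k,l$ and unrestricted alphabets, the exponent is $p+\sqrt p\pm O(1)$. The last lower bound also holds for the cardinality of Yoshinaka's characteristic set, whichever grammar in the normal form it is built from.

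## 1 Introduction

Clark and Eyraud [3] proved that substitutable context-free languages can be learned efficiently from positive data, and Yoshinaka [12] extended their theorem to the hierarchy of $k,l$-substitutable languages. His bound on the amount of data rests on a normal form introduced for the purpose, called $k,l$-GNF. He builds a characteristic set from the rules of a grammar in this form, and he shows that conversion to the form has polynomial cost for fixed $k$ and $l$ [12, Lemma 2]. The degree obtained there is a constant multiple of $p=k+l$. We ask how far it can be lowered.

The cases $k=1,l=0$ and $k=l=1$ are Greibach normal form [6] and its double version [4, 11]. For the former, Blum and Koch [2] give a conversion of size $O(n^4)$, and Kelemenová [10] gives a quadratic lower bound. Blattner and Ginsburg [1] studied related restrictions on the positions of terminals, and Yoshinaka [13] later gave an elementary construction of a generalized double Greibach form.

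For large $p$ there is an easy lower bound. The language $\Sigma^p$ has a grammar of size $O(|\Sigma|+p)$, but it needs $|\Sigma|^p$ rules in $k,l$-GNF. One might therefore expect the true cost to be $|\Sigma|^p$ times a polynomial of fixed degree.

This paper shows that no such bound holds, even over two letters. For fixed $k,l$ and unrestricted alphabets we obtain the following exponents of $n$.

| Target languages | Lower bound | Upper bound |
|---|---|---|
| context-free | $p+2\sqrt p-10$ | $p+2\sqrt p+4$ |
| substitutable context-free | $p+\sqrt p-8$ | $p+\sqrt p+4$ |

Thus substitutability halves the second term. To our knowledge, no earlier lower bound exceeds the easy one by an exponent that grows with $p$.

The square root comes from a trade-off. A rule prints $p$ letters, and each of them may constrain a distant part of the string. The rule must pass these constraints to the nonterminals on its right-hand side. If it uses $g$ nonterminals, it pays about $n^g$ for choosing how they fit together. One of them must then remember $p/g$ letters, which multiplies the number of its own rules by about $n^{p/g}$. Our main task is to construct languages for which no grammar escapes this trade-off.

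Several tools are borrowed. Our auxiliary nonterminals extend the left-corner nonterminals of [2, 11]. Covering a finite language by product sets is an established method for grammar lower bounds [5], and Hromkovič and Schnitger [8] used related arguments for the removal of $\lambda$-transitions. We also use the standard small rectifier network for the inner product matrix (see [9]) and a shifting argument in the style of Hochbaum and Maass [7].

## 2 Definitions

Our conventions are those of [12]. The empty string is $\lambda$, and logarithms have base 2. A context-free grammar (CFG) $G=\langle\Sigma,V,P,S\rangle$ has rules $A\to\beta$ with $\beta\in(\Sigma\cup V)^+$. In particular, *chain rules* $A\to B$ are allowed. The size of $G$ is $\|G\|=\sum_{A\to\beta\in P}|A\beta|$. We write $\mathcal L(G,A)$ for the set of terminal strings derived from $A$. Unless stated otherwise, grammars have no useless symbols, so $|\Sigma|\le\|G\|$.

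Throughout, $k$ and $l$ are nonnegative integers with $p=k+l\ge1$.

**Definition 1 (Yoshinaka [12]).** A CFG is in *$k,l$-GNF* if each rule is one of the following:

- a *short rule* $A\to w$ with $w\in\Sigma^+$ and $|w|\le p$;
- a *long rule* $A\to xB_1\dots B_tz$ with $x\in\Sigma^k$, $z\in\Sigma^l$, $t\ge1$ and $B_i\in V$.

A language $L$ is *substitutable* if, whenever $y_1,y_2\ne\lambda$ and $x_1y_1z_1,\ x_1y_2z_1,\ x_2y_1z_2\in L$, we also have $x_2y_2z_2\in L$. Equivalently, nonempty strings that share a context in $L$ are syntactically congruent. These are the $0,0$-substitutable languages of [12], and they are $k,l$-substitutable for all $k$ and $l$.

Let $f_{k,l}(n)$ be the least number such that every CFG of size at most $n$ has an equivalent grammar in $k,l$-GNF of size at most $f_{k,l}(n)$. We define $f^{\rm bin}_{k,l}$ in the same way for grammars over two letters, and $f^{\rm sub}_{k,l}$ for grammars that generate substitutable languages.

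For $G$ in $k,l$-GNF, let $K_G\subseteq\mathcal L(G)$ be the characteristic set of [12, Section 4.2]. We use only one property, which is immediate from its definition. For each long rule $A\to xB_1\dots B_tz$, the set $K_G$ contains a string $uxy_1\dots y_tzv$ with $S\Rightarrow^*uAv$ and $y_i\in\mathcal L(G,B_i)$.

## 3 k,l-Trees

All our lower bounds come from one statement about the shapes of derivation trees.

**Definition 2.** A *$k,l$-tree* on the positions $\{1,\dots,N\}$ is a rooted tree whose nodes are nonempty intervals and whose root is the whole set. A node of length at most $p$ is a leaf. Any other node $I$ is *inner*. Its first $k$ and last $l$ positions form its two *windows*, and its children partition the remaining positions.

The *cells* of an inner node $I$ are its children, the singletons of its window positions, and its *exterior* $\{1,\dots,N\}-I$.

Every derivation tree of a grammar in $k,l$-GNF gives a $k,l$-tree, in which the inner nodes are the applications of long rules.

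Fix positive integers $m,r,r'$ with $p\le mr$ and $r'\le2r$. Put $\rho=p/r$ and $H=m(m+1)$. On a first reading one may take $r=r'=1$ and $m=p$.

We define forests $T_0,\dots,T_H$ whose vertices are arranged in a row. Each vertex is a *tooth* or a *hub*. The forest $T_0$ consists of $m$ isolated teeth, of *level* 0. For $h\ge1$, the forest $T_h$ is the row
$$x_m\dots x_1\ \ s_1\,T_{h-1}\,s_2\,T_{h-1}\cdots T_{h-1}\,s_{2m}\ \ x_{2m}\dots x_{m+1}.$$
It contains $2m-1$ disjoint copies of $T_{h-1}$. The new teeth $x_i$ and new hubs $s_i$ have level $h$. The new edges are the *wires* $x_is_i$ and the *spine edges* $s_is_{i+1}$. We call $s_i$ the hub of $x_i$, and $x_i$ the tooth of $s_i$. By induction, the row consists of *runs* of exactly $m$ teeth, separated by single hubs.

Each tooth occupies a block of $r$ consecutive positions, and each hub occupies a block of $r'$. The *site* of a tooth is its whole block. The site of a hub is one designated position of its block. Let $N_h$ be the number of positions of $T_h$. Then $N_0=mr\ge p$ and $N_h\ge N_{h-1}+p$.

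Consider an inner node $I$ of a $k,l$-tree on the positions of $T_H$.

- A tooth is *exposed* at $I$ if its block lies in a window of $I$. Let $q(I)$ be the number of exposed teeth.
- An edge is *cut* at $I$ if neither end is an exposed tooth and no cell of $I$ meets the sites of both ends. Let $\nu(I)$ be the largest size of a matching of cut edges.

**Lemma 1.** *Each window meets at most two runs, and $q(I)\ge(p-2r'+4)/r-4\ge\rho-8$.*

*Proof.* A window has length at most $mr$, so it meets at most one hub block and at most two runs. Apart from exposed teeth, it contains at most $r'$ positions of a hub and at most $r-1$ positions of a tooth at each end. Hence $rq(I)\ge p-2(r'+2r-2)$. □

**Proposition 1.** *Every $k,l$-tree on the positions of $T_H$ has an inner node $I$ with $\nu(I)\ge2\sqrt\rho-7$.*

*Proof.* Let $M$ be the maximum of $\nu(I)$ over the inner nodes, and suppose that $M<2\sqrt\rho-7$. Since $\rho\le m$, we have $M\le m-1$.

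Call a wire *inherited* at $I$ if the site of its hub lies in $I$ and the block of its tooth is disjoint from $I$. Let $j(I)$ be the number of inherited wires. They form a matching of cut edges, so $j(I)\le M$.

*Claim.* If $I$ is inner and $|I|\ge N_h$, where $m+1\le h\le H$, then $I$ has an inner child $I'$ with $|I'|\ge N_{h-m-1}$ and $j(I')>j(I)$.

Starting from the root with $h=H$, we can apply the claim $m$ times. This gives an inner node with $j\ge m>M$, a contradiction. It remains to prove the claim.

*Step 1: every exposed tooth has level at least $h-m$.* By symmetry, let $x$ be a tooth of level $i$ in the left window. For each $i'$ with $i<i'\le h-1$, the tooth $x$ lies between two consecutive hubs $s,s'$ of a copy of $T_{i'}$.

The site of $s$ is to the left of $x$, so its cell is the exterior or a window singleton. The site of $s'$ lies in $I$, because $k+N_{h-1}\le N_h\le|I|$. Hence $ss'$ is cut. Edges of different levels are disjoint, so $h-1-i\le M\le m-1$.

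*Step 2: the hubs of the exposed teeth split into few paths.* By Step 1, every exposed tooth has a hub. Let $E$ be the set of these hubs, so that $|E|=q(I)$. The exposed teeth in one window and one run are consecutive. By Lemma 1, $E$ is therefore the union of at most four disjoint paths of spine edges.

The cut edges form a forest. By König's theorem they have a vertex cover $Z$ with $|Z|\le M$. Put $g=|Z\cap E|$ and $j=j(I)$. The inherited wires are disjoint from $E$ and from each other, and each contains a vertex of $Z$. Thus
$$g+j\le M.$$
Deleting $Z$ splits $E$ into at most $g+4$ paths. No edge of these paths is cut, so each path has all its sites in one cell.

*Step 3: at most $M$ hubs of $E$ have their sites in the exterior.* If $I$ is the root, the exterior is empty. Otherwise, the wire of such a hub has its tooth inside $I$ and the site of its hub outside $I$. It is therefore cut at the parent of $I$. These wires form a matching, so there are at most $M$ of them.

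*Step 4: some path inside $I$ has more than $t=\max\{j,1\}$ hubs.* Otherwise Steps 2 and 3 give $q(I)\le g+M+t(g+4)$. If $j\ge1$, then
$$q(I)+8\le(j+1)(g+4)+M+4\le\frac{(M+5)^2}{4}+M+4\le\frac{(M+7)^2}{4}.$$
If $j=0$, then $q(I)+8\le3M+12\le(M+7)^2/4$. In both cases Lemma 1 yields $\rho\le(M+7)^2/4$, contrary to the assumption on $M$.

The path found in Step 4 has at least two hubs, so its cell is a child $I'$. The teeth of its hubs lie in the windows of $I$, outside $I'$. Hence $j(I')\ge t+1>j$. Finally, $I'$ contains the sites of two consecutive hubs of level at least $h-m$, and so it properly contains a copy of $T_{h-m-1}$. Thus $|I'|>N_{h-m-1}\ge p$, and $I'$ is inner. □

## 4 Size of Grammars in k,l-GNF

We now state the main results. In Theorems 1 and 3, the constants hidden by $O$ and $\Omega$ depend on $k$ and $l$.

**Theorem 1.** *For fixed $k$ and $l$,*
$$f_{k,l}(n)=\Omega\big(n^{p+2\sqrt p-10}\big)\quad\text{and}\quad f_{k,l}(n)=O\big(n^{p+2\sqrt p+4}\big).$$

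**Theorem 2.** *Fix a real number $\theta\ge1$. For all sufficiently large $n$ and all $k,l$ with $k+l=\lfloor\theta\log n\rfloor$,*
$$n^{\theta+2\sqrt\theta-16}\le f^{\rm bin}_{k,l}(n)\le n^{\theta+2\sqrt\theta+5}.$$

In Theorem 2 we have $2^{k+l}\le n^\theta$. So no conversion achieves size $|\Sigma|^{k+l}(n+k+l)^c$ for an absolute constant $c$, even over two letters.

**Theorem 3.** *For fixed $k$ and $l$,*
$$f^{\rm sub}_{k,l}(n)=\Omega\big(n^{p+\sqrt p-8}\big)\quad\text{and}\quad f^{\rm sub}_{k,l}(n)=O\big(n^{p+\sqrt p+4}\big).$$
*Moreover, for all large $n$ there is a finite substitutable language with a CFG of size at most $n$ such that $|K_{G'}|=\Omega(n^{p+\sqrt p-8})$ for every grammar $G'$ in $k,l$-GNF that generates it.*

### 4.1 Proof That the Normal Form Can Be Made Small

Introducing new nonterminals puts a grammar in *binary form*, with rules $A\to BC$ for $B,C\in V$ and $A\to X$ for $X\in V\cup\Sigma$. This increases the size by at most a constant factor. We also add a rule $S'\to S''S$, where $S'$ and $S''$ are new and $S''$ has no rules. This rule serves only to name the language below.

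Since constant factors do not affect our bounds, we assume that the result has at most $n$ rules, where $n\ge2$. Put $\Gamma=V\cup\Sigma$ and $\sigma=|\Sigma|$. Then $|\Gamma|=O(n)$ and $\sigma\le n$.

For $X,Y\in\Gamma$ and $\gamma\in\Gamma^*$, define
$$U(X,Y,\gamma)=\{y\in\Sigma^*\mid X\Rightarrow^*\gamma Yy\},\qquad D(X,Y,\gamma)=\{y\in\Sigma^*\mid X\Rightarrow^*yY\gamma\}.$$
These languages are *pieces*, of *kind* $U$ or $D$, with *memory* $\gamma$. The two kinds are mirror images of each other. Note that $\mathcal L(G)=U(S',S'',\lambda)$.

**Lemma 2.** *Let $F$ be a piece with memory $\gamma$, where $|\gamma|\le p$, and let $x\in\Sigma^k$ and $z\in\Sigma^l$. Then $\{y\mid xyz\in F\}$ is a union of at most $n^2(p+1)^5$ products of pieces. Each product consists of at most one piece of each of the following sorts:*

- *a piece of the same kind as $F$, whose memory is a factor of $\gamma$;*
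- *a piece whose memory is a proper factor of $x$;*
- *a piece whose memory is a proper factor of $z$.*

*Proof.* By symmetry, let $F=U(X,Y,\gamma)$. For $x\ne\lambda$, the left quotient satisfies
$$x^{-1}U(X,Y,\gamma)=\bigcup U(C,a,x'')\,U(X,A,\gamma').\tag{1}$$
The union is over the rules $A\to BC$ and the factorizations $\gamma=\gamma'\gamma''$ and $x=x'x''a$, with $a\in\Sigma$, such that $B\Rightarrow^*\gamma''Yx'$.

To see this, take a derivation tree for $X\Rightarrow^*\gamma Yxy$. Let $A\to BC$ be the rule at the lowest common ancestor of the leaf $Y$ and the last letter of $x$. Cutting the tree there puts $y$ in one of the products. Conversely, the derivations described by a product can be joined into such a tree.

Using the first letter of $z\neq\lambda$ in the same way gives
$$U(X,Y,\gamma)\,z^{-1}=\bigcup U(B,Y,\gamma'')\,D(C,a,z').\tag{2}$$
Here the union is over the rules $A\to BC$ and the factorizations $\gamma=\gamma'\gamma''$ and $z=az'z''$ such that $X\Rightarrow^*\gamma'Az''$.

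Each of these unions has at most $n(p+1)^2$ terms. If $k=0$ or $l=0$, one of them proves the lemma. Otherwise apply (1), then the identity
$$(F_1F_2)z^{-1}=F_1(F_2z^{-1})\ \cup\bigcup_{z=z_1z_2,\ z_1\ne\lambda,\ z_2\in F_2}F_1z_1^{-1},$$
and then (2) to each of its at most $p+1$ terms. □

**Lemma 3.** *Let $W_U,W_D\subseteq\Gamma^{\le p}$ be nonempty sets that are closed under taking factors and have at most $\mu$ elements each. Call a piece admissible if its memory belongs to the set for its kind.*

*Suppose that $\kappa,t\ge1$, and that every piece with memory $w\in\Sigma^{<p}$ is a union of at most $\kappa^{|w|}$ products of at most $t$ admissible pieces. Then $\mathcal L(G)$ has a grammar in $k,l$-GNF of size at most*
$$c\,(p+t)^6\,4^t\,n^4\,\mu\,(\sigma\kappa)^p,$$
*where $c$ is an absolute constant.*

*Proof.* Take a nonterminal $[F]$ for each of the $O(n^2\mu)$ admissible pieces $F$. The start symbol is $[U(S',S'',\lambda)]$. Include the short rule $[F]\to w$ for each nonempty $w\in F$ of length at most $p$.

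Let $x\in\Sigma^k$ and $z\in\Sigma^l$. By Lemma 2 and the hypothesis, $\{y\mid xyz\in F\}$ is a union of at most $n^2(p+1)^5\kappa^p$ products of at most $2t+1$ admissible pieces. For each product, take every nonempty subsequence $F_1,\dots,F_s$ of its factors such that all omitted factors contain $\lambda$. Include the rule
$$[F]\to x[F_1]\dots[F_s]z.$$

By induction on derivations, $[F]$ generates only strings of $F-\{\lambda\}$. Conversely, let $xyz\in F$ with $y\ne\lambda$. Then $y$ belongs to one of the products, and each part of the corresponding factorization is shorter than $xyz$. Induction on length shows that $[F]$ generates all of $F-\{\lambda\}$.

Each product gives at most $2^{2t+1}$ rules, each of size at most $p+2t+2$. The size bound follows, and useless symbols can be removed. □

**Lemma 4.** *For $0\le j\le p$, the hypothesis of Lemma 3 holds with*
$$W_U=W_D=\Sigma^{\le j},\qquad\kappa=(np^2)^{1/(j+1)},\qquad t=1+\lfloor p/(j+1)\rfloor.$$

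*Proof.* Let $j<|w|<p$. In a derivation tree for $X\Rightarrow^*wYy$, the subtrees to the left of the path from $X$ to $Y$ together yield $w$. Cut the path at the first step where their accumulated yield has length greater than $j$. This gives
$$U(X,Y,w)=\bigcup U(C,Y,w_3)\,U(X,A,w_1).$$
The union is over the rules $A\to BC$ and the factorizations $w=w_1w_2w_3$ with $|w_1|\le j<|w_1w_2|$ and $B\Rightarrow^*w_2$. It has at most $np^2$ terms, and the second piece of each term is admissible.

Repeat the operation on the first piece. Every round shortens its memory by at least $j+1$, so there are at most $|w|/(j+1)$ rounds. Pieces of kind $D$ are symmetric. □

*Proof of the upper bounds in Theorems 1 and 2.* For Theorem 1, take $j=\lceil\sqrt p\rceil-1$. Both $\mu$ and $\kappa^p$ are $O(n^{\sqrt p})$, and $\sigma^p\le n^p$. Lemma 3 gives size $O(n^{p+2\sqrt p+4})$.

For Theorem 2, take $j=\lceil\sqrt{p\log n}\rceil-1$, which is at most $p$. Then $\sigma^p\le n^\theta$, $\mu\le2n^{\sqrt\theta}$ and $p/(j+1)\le\sqrt\theta$. Lemma 3 gives size at most $n^{\theta+2\sqrt\theta+4+o(1)}$. □

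### 4.2 Proof That the Normal Form Must Be Large

Let $G'$ be a grammar in $k,l$-GNF for a language $L\subseteq\Sigma^N$. Since $G'$ has no useless symbols, each nonterminal generates strings of a single length. For a long rule $\pi\colon A\to xB_1\dots B_tz$ and a position $i$, put
$$R(\pi,i)=\{uxy_1\dots y_tzv\mid S\Rightarrow^*uAv,\ u,v\in\Sigma^*,\ |u|=i-1,\ y_j\in\mathcal L(G',B_j)\}.$$
A nonempty set of this form is a *box*. If $G'$ has rule set $P'$, there are at most $N|P'|$ boxes.

A box determines the interval occupied by $A$, together with its windows and cells. It is a subset of $L$, and its members agree on the windows. It is also closed under *mixing*: if we take one member on some of the cells and another member on the remaining cells, the result is again a member.

Now let $N=N_H$. Call a box *heavy* if its cells give $\nu\ge2\sqrt\rho-7$. Applying Proposition 1 to a derivation tree of each string, we obtain:

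$$\text{every string of }L\text{ belongs to a heavy box.}\tag{3}$$

It remains to find a language that has a small CFG and whose heavy boxes must be small.

**Lemma 5.** *For each $m$ there is a constant $c_m$ with the following property. Let $b,r\ge1$, $d=br$, $r\le p\le mr$ and $\rho=p/r$. There is a CFG of size at most $c_md2^d$ over $2^b$ letters such that every equivalent grammar in $k,l$-GNF has at least*
$$\frac{2^{d(\rho+2\sqrt\rho-15+6/r)}}{c_mr}$$
*rules.*

*Proof.* Let $\Sigma=\mathbb F_2^b$, and identify $\Sigma^r$ with $\mathbb F_2^d$. We use $T_H$ with $r'=2r-1$, taking the middle position of each hub block as its site. Let $e$ be the number of vertices of $T_H$, which depends only on $m$.

Label each vertex with a vector $a=a_1\dots a_r\in\Sigma^r$. A tooth with label $a$ is spelled $a$. A hub with label $a$ is spelled $\hat a=a_1\dots a_ra_1\dots a_{r-1}$. Let $L$ consist of the spellings of all labelings in which adjacent vertices have inner product 0 over $\mathbb F_2$. If we label each tree of the forest outward from a root, every vertex has at least $2^{d-1}$ choices. Hence
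$$|L|\ge2^{(d-1)e}.\tag{4}$$

*A small grammar.* Given nonterminals $A_a$ for $a\in\mathbb F_2^d$, we can add nonterminals $A^\perp_a$ that generate the union of the languages of all $A_{a'}$ with $\langle a,a'\rangle=0$. This takes $O(d2^d)$ chain rules, as follows.

Use symbols $[i,a,\varepsilon]$ with $0\le i\le d$ and $\varepsilon\in\mathbb F_2$, and put $A^\perp_a=[0,a,0]$. Writing $a(i)$ for the $i$th bit of $a$, take the rules
$$[i-1,a,\varepsilon]\to[i,a',\varepsilon+a(i)a'(i)],\qquad[d,a,0]\to A_a,$$
where $a'$ agrees with $a$ except possibly in bit $i$. A derivation overwrites the vector one bit at a time and accumulates the inner product.

Now take the rules $X_a\to a$ and $S_0\to(X_0^\perp)^m$. For each level $h\ge1$, take fresh families $A_{i,a}$ and $C_{i,a}$ for $1\le i\le m$, with the rules
$$
\begin{aligned}
A_{1,a}&\to X_a^\perp\,\hat a, & A_{i,a}&\to X_a^\perp\,A^\perp_{i-1,a}\,S_{h-1}\,\hat a\quad(i>1),\\
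C_{1,a}&\to\hat a\,X_a^\perp, & C_{i,a}&\to\hat a\,S_{h-1}\,C^\perp_{i-1,a}\,X_a^\perp\quad(i>1),\\
S_h&\to A_{m,a}\,S_{h-1}\,C^\perp_{m,a}.
\end{aligned}
$$
The symbol $A_{i,a}$ generates the valid spellings of the part of $T_h$ from $x_i$ to $s_i$ in which $s_i$ has label $a$. The symbols $C_{i,a}$ do the same for the right half. Thus $S_H$ generates $L$, and the size is $O(mHd2^d)$.

*Heavy boxes are small.* Let $R$ be a box of an equivalent grammar in $k,l$-GNF. We first show that two members of $R$ give a vertex the same label if they agree on all cells meeting its site.

This is clear for a tooth. For a hub, let $J$ be the cell containing its site, which carries $a_r$. For $i<r$, the letter $a_i$ occurs at two positions at distance $r$, one on each side of the site. If either position lies in $J$, the two members agree on $a_i$.

Otherwise the two positions lie in different cells. Indeed, a common cell other than $J$ would not be an interval, so it would be the exterior. The interval of the box would then lie strictly between the two positions, although its length exceeds $p\ge r$. Now mix the two members so that the two positions come from different members. The result belongs to $L$, so the members again agree on $a_i$.

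Let $\Lambda_v$ be the set of labels of the vertex $v$ in members of $R$. Suppose that $uv$ is a cut edge and that $w,w'\in R$. Take $w$ on the cells meeting the site of $u$, and take $w'$ elsewhere. By what we have just shown, the resulting string of $L$ labels $u$ as $w$ does and $v$ as $w'$ does. Thus $\Lambda_u$ and $\Lambda_v$ span orthogonal subspaces, and
$$|\Lambda_u|\,|\Lambda_v|\le2^d.$$
An exposed tooth $x$ has $|\Lambda_x|=1$. Using a largest matching of cut edges, we get
$$|R|\le\prod_v|\Lambda_v|\le2^{d(e-q-\nu)}.$$

For a heavy box, Lemma 1 gives $q+\nu\ge\rho+2\sqrt\rho-15+6/r$. By (3) and (4), there are at least $2^{-e}\,2^{d(\rho+2\sqrt\rho-15+6/r)}$ boxes. Dividing by $N\le2re$ proves the lemma. □

*Proof of the lower bounds in Theorems 1 and 2.* Let $d$ be the largest integer with $c_md2^d\le n$, for the value of $m$ chosen below. Then $2^d=\Theta(n/\log n)$.

For Theorem 1, take $m=p$, $r=1$ and $b=d$. Lemma 5 gives $\Omega\big((n/\log n)^{p+2\sqrt p-9}\big)$ rules.

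For Theorem 2, take $m=\lceil\theta\rceil+1$, $b=1$ and $r=d$. For large $n$ we have $r\le p\le mr$, and $\rho$ tends to $\theta$. Lemma 5 gives at least $n^{\theta+2\sqrt\theta-15-o(1)}$ rules. □

### 4.3 Substitutable Languages and the Characteristic Set

In Lemma 4, remembering a letter and cutting a path can each cost a factor of $n$. For a substitutable language we can arrange that the two costs have product $n$. A nonterminal that occurs in many rules is cheap to remember, and one that occurs in few rules is a cheap place to cut.

**Lemma 6.** *For fixed $k$ and $l$, $f^{\rm sub}_{k,l}(n)=O(n^{p+\sqrt p+4})$.*

*Proof.* Put the grammar in binary form. The strings generated by any one nonterminal share a context, so they lie in one syntactic congruence class, as in [3]. Identify nonterminals that have the same class. By induction on derivations, each resulting nonterminal still generates only strings of its class. Hence the language is unchanged, and distinct nonterminals now generate disjoint languages.

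Add the rule $S'\to S''S$ and use the notation of Section 4.1. We verify the hypothesis of Lemma 3 for kind $U$. Kind $D$ is symmetric, with right children in place of left children.

Let $\deg B$ be the number of rules of the form $A\to BC$. When $\deg B\ge1$, define the *weight*
$$\omega(B)=1-\log_n\deg B\in[0,1].$$
Put $\Delta=\sqrt p/2$. Let $W_U$ consist of the strings of at most $p$ such nonterminals whose total weight is at most $\Delta$. This set is closed under taking factors. Since $\sum_Bn^{-\omega(B)}=\sum_B(\deg B)/n\le1$, we have
$$|W_U|\le n^\Delta\sum_{s=0}^{p}\Big(\sum_Bn^{-\omega(B)}\Big)^s\le(p+1)\,n^\Delta.$$

Consider a derivation $X\Rightarrow^*wYy$ with $w\in\Sigma^{<p}$. Let $B_1,\dots,B_s$ be the roots of the subtrees hanging to the left of the path from $X$ to $Y$, in order. Their yields form a factorization $w=w_1\dots w_s$ into nonempty strings. There are at most $2^{|w|}$ such factorizations. By disjointness, the factorization determines $B_1,\dots,B_s$.

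Lay half-open intervals of lengths $\omega(B_1),\dots,\omega(B_s)$ end to end. Choose $\xi\in[0,\Delta)$ uniformly at random, and *select* $i$ if the $i$th interval meets $\xi+\Delta\mathbb Z$. Each maximal block of unselected nonterminals has weight at most $\Delta$, so it belongs to $W_U$. The index $i$ is selected with probability at most $\omega(B_i)/\Delta$. Therefore
$$\mathbb E\sum_{i\text{ selected}}(1-\omega(B_i))\le\sum_i\frac{\omega(B_i)(1-\omega(B_i))}{\Delta}\le\frac{|w|}{4\Delta}.$$
For each factorization, fix a selection $i_1<\dots<i_g$ for which the sum is at most $|w|/(4\Delta)$. Let $\gamma_0,\dots,\gamma_g$ be the possibly empty blocks of unselected nonterminals that it leaves.

Each choice of rules $A_j\to B_{i_j}C_j$ for $1\le j\le g$ gives a product
$$U(C_g,Y,\gamma_g)\,U(C_{g-1},A_g,\gamma_{g-1})\cdots U(X,A_1,\gamma_0),$$
which we read as $U(X,Y,\gamma_0)$ when $g=0$. It is contained in $U(X,Y,w)$, because $B_i\Rightarrow^*w_i$ for all $i$. Cutting a derivation at the selected steps shows that these products, taken over all factorizations, cover $U(X,Y,w)$.

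For each factorization, the number of choices is $\prod_j\deg B_{i_j}\le n^{|w|/(4\Delta)}$. So Lemma 3 applies with $t=p$, $\mu=(p+1)n^\Delta$ and $\kappa=2n^{1/(4\Delta)}$. The resulting exponent is $4+p+\Delta+p/(4\Delta)=p+\sqrt p+4$. □

**Lemma 7.** *Fix $k$ and $l$. For every integer $Q\ge2$ there is a finite substitutable language with a CFG of size $O(Q^2)$ such that every grammar $G'$ in $k,l$-GNF for it has $\Omega(Q^{2p+2\sqrt p-15})$ rules and satisfies $|K_{G'}|=\Omega(Q^{2p+2\sqrt p-15})$.*

*Proof.* Use $T_H$ with $m=p$, $r=1$ and $r'=2$. Give each vertex $v$ a label $\varphi(v)$, and give each tooth $x$ an additional colour $\psi(x)$, all in $\{1,\dots,Q\}$. Call these values *coordinates*, and let $e$ be their number.

For a hub $s=s_i$, put $s^+=s_{i+1}$ if $i\le m$, and $s^+=s_{i-1}$ otherwise. Every spine edge has the form $ss^+$. We spell the vertices as follows.

- A tooth $x$ is spelled by the letter $\langle\varphi(x),\psi(x)\rangle$.
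- A hub $s$ with tooth $x$ is spelled by the two letters $\langle\varphi(s),\varphi(x)\rangle$ and $\langle\varphi(s),\varphi(s^+)\rangle$. They appear in this order if $i\le m$, and in the opposite order otherwise. The letter $\langle\varphi(s),\varphi(x)\rangle$ is at the site.

Every letter is also tagged with its position, which we omit from the notation. Let $L$ be the set of spellings of all $Q^e$ assignments. A correctly tagged string belongs to $L$ exactly when all occurrences of each coordinate agree.

*Substitutability.* Let $x_1y_1z_1,\ x_1y_2z_1,\ x_2y_1z_2\in L$ with $y_1,y_2\ne\lambda$. The tags show that the middle strings occupy the same interval in all three. Consider two occurrences of a coordinate in $x_2y_2z_2$. If both are inside the interval, or both are outside, they agree by the second or third given string.

If one is inside and one is outside, follow the value from $y_2$ to $(x_1,z_1)$, then to $y_1$, and then to $(x_2,z_2)$. Each step preserves it. Hence $x_2y_2z_2\in L$.

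*A small grammar.* Use separate nonterminals for each copy of each $T_h$. Their number depends only on $p$ and on the parameters displayed below. For a copy of $T_0$, generate the $m$ letters independently.

For a copy of higher level, let $S_1,\dots,S_{2m-1}$ generate its subcopies. Let $X_{i,a}\to\langle a,a'\rangle$, for all $a'$, generate the tooth $x_i$ with label $a$. For the left half, take
$$
\begin{aligned}
A_{1,a}&\to X_{1,a'}\,\langle a,a'\rangle,\\
A'_{i,a'}&\to A_{i,a}\,\langle a,a'\rangle&&(1\le i<m),\\
A_{i,a}&\to X_{i,a'}\,A'_{i-1,a}\,S_{i-1}\,\langle a,a'\rangle&&(1<i\le m).
\end{aligned}
$$
Then $A_{i,a}$ generates the part from $x_i$ to the site of $s_i$, with $\varphi(s_i)=a$. Define $C_{i,a}$ by the mirror rules for the right half. The whole copy is generated by the rules with right-hand sides
$$A_{m,a}\,\langle a,a'\rangle\,S_m\,\langle a',a\rangle\,C_{m,a'}.$$
Each rule has at most two parameters from $\{1,\dots,Q\}$, so the size is $O(Q^2)$.

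*Heavy boxes.* A coordinate is constant on a box if it occurs in a window. By mixing, it is also constant if it occurs in two different cells. So each exposed tooth supplies two constant coordinates.

Each cut edge has an end whose label is constant. For a wire, the label of the tooth occurs at both sites. For a spine edge $ss^+$, consider the letter $\langle\varphi(s),\varphi(s^+)\rangle$. It shares a coordinate with each of the two sites, and it lies in a different cell from at least one of them.

A matching of $\nu$ cut edges therefore supplies $\nu$ further constant coordinates. By Lemma 1 we have $q\ge p-4$. So the number of constant coordinates on a heavy box is at least
$$2q+\nu\ge\tau,\qquad\text{where }\tau=2p+2\sqrt p-15.$$
Such a box has at most $Q^{e-\tau}$ members. By (3), $G'$ has at least $Q^\tau/N_H$ rules.

Finally, the tags ensure that each long rule can be used at only one position. Hence $K_{G'}$ meets every box. By (3), every string of $L$ agrees with some member of $K_{G'}$ on at least $\tau$ coordinates. A single member agrees in this way with at most $2^eQ^{e-\tau}$ strings. Thus $|K_{G'}|\ge2^{-e}Q^\tau$. □

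Theorem 3 follows from Lemma 6 and from Lemma 7 with $Q=\Theta(\sqrt n)$.

## 5 Discussion

For fixed $k$ and $l$, the degree in Yoshinaka's conversion can be lowered to $p+2\sqrt p+4$, and any further improvement is limited to an absolute constant. The constants have not been optimized, and our lower bounds improve on $|\Sigma|^p$ only for sufficiently large $p$.

Growing alphabets are necessary in Theorems 1 and 3. When the alphabet, $k$ and $l$ are all fixed, Lemma 3 with $W_U=W_D=\Sigma^{\le p}$ and $\kappa=t=1$ gives size $O(n^4)$. Theorem 2 shows how the square root returns over two letters once $k+l$ grows with $n$.

The witnesses in Theorem 3 are $k,l$-substitutable, and their strings have a length depending only on $p$. So the large cardinality of $K_G$ cannot be avoided by choosing a better grammar in the normal form or by allowing a dependence on thickness. This is a bound on that particular characteristic set. It does not exclude smaller characteristic sets constructed in other ways.

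Two questions remain. For targets that are $k,l$-substitutable but not necessarily substitutable, Theorems 1 and 3 place the coefficient of $\sqrt p$ between 1 and 2, and we have not determined it. The same gap remains for grammars without chain rules, since Lemma 5 uses such rules and Lemma 7 does not.

## References

1. Blattner, M., Ginsburg, S.: Position-restricted grammar forms and grammars. Theoretical Computer Science 17, 1–27 (1982)
2. Blum, N., Koch, R.: Greibach normal form transformation revisited. Information and Computation 150(1), 112–118 (1999)
3. Clark, A., Eyraud, R.: Polynomial identification in the limit of substitutable context-free languages. Journal of Machine Learning Research 8, 1725–1745 (2007)
4. Engelfriet, J.: An elementary proof of double Greibach normal form. Information Processing Letters 44(6), 291–293 (1992)
5. Filmus, Y.: Lower bounds for context-free grammars. Information Processing Letters 111(18), 895–898 (2011)
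6. Greibach, S.A.: A new normal-form theorem for context-free phrase structure grammars. Journal of the ACM 12(1), 42–52 (1965)
7. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM 32(1), 130–136 (1985)
8. Hromkovič, J., Schnitger, G.: Comparing the size of NFAs with and without ε-transitions. Theoretical Computer Science 380, 100–114 (2007)
9. Jukna, S., Sergeev, I.: Complexity of linear Boolean operators. Foundations and Trends in Theoretical Computer Science 9(1), 1–123 (2013)
10. Kelemenová, A.: Complexity of normal form grammars. Theoretical Computer Science 28(3), 299–314 (1984)
11. Rosenkrantz, D.J.: Matrix equations and normal forms for context-free grammars. Journal of the ACM 14(3), 501–507 (1967)
12. Yoshinaka, R.: Identification in the limit of k,l-substitutable context-free languages. In: Clark, A., Coste, F., Miclet, L. (eds.) ICGI 2008. LNAI, vol. 5278, pp. 266–279. Springer (2008)
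13. Yoshinaka, R.: An elementary proof of a generalization of double Greibach normal form. Information Processing Letters 109(10), 490–492 (2009)
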